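# Greed Meets Annealing: Optimal Rates and Working Sets for Greedy Coordinate Descent on Sparse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy coordinate descent (GCD) with a 1-norm regularizer or non-negative constraints. Let τ be the number of nonzeros in the solution, and let κ be the ratio of the coordinate-wise smoothness constant to the strong convexity modulus. Fang, Fan, Sun and Friedlander (2020) showed that GCD reaches relative accuracy ε in $O(|W|\kappa\log(1/\varepsilon))$ iterations, where $W$ is the set of coordinates it ever selects. Their bound on $|W|$ can be as large as the dimension. We prove that adding a vanishing 1-norm penalty reduces the iteration count to $O(\tau\kappa\log(1/\varepsilon))$ and the number of selected coordinates to $O(\tau\kappa)$. The method changes one coordinate per iteration and knows neither τ nor κ. The analysis needs no nondegeneracy condition, and needs strong convexity only on sparse vectors. The working set is optimal in order among all first-order methods, and the rate is optimal among methods that take penalized coordinate steps. Without the penalty, every selection rule has a worst-case rate constant that is smaller by a factor of order κ.

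## 1 Introduction

A coordinate method that is told the support of a τ-sparse solution needs $O(\tau\kappa\log(1/\varepsilon))$ iterations, whatever the dimension $d$. GCD started at the origin often behaves in practice as if it had this information.

Fang et al. (2020) gave a partial explanation. They proved a linear rate governed by the size of the working set, and bounded that size using the strict complementarity margins of the solution. When the margins vanish, the bound is no better than $d$. In terms of τ and κ alone, their guarantee decays only like $t^{-1/\kappa}$.

We show that a small change gives GCD the known-support rate, up to absolute constants, on every instance. We keep the update and the selection rule of Fang et al., but add the penalty $\eta\|x\|_1$ and halve η whenever no coordinate has a large score. We call this *annealing*. We also bound the working set optimally, and prove that no change to the selection rule alone can give the same rate.

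## 2 Related Work

### 2.1 Greedy coordinate descent

Nutini et al. (2015) and Karimireddy et al. (2019) proved a linear rate for the Gauss-Southwell (GS) rule. Its constant is $\mu_1/L$, where $\mu_1$ is the strong convexity modulus in the 1-norm, and it can be as small as $1/(d\kappa)$. Fang et al. (2020) replaced $d$ by $|W|$ and introduced the Δ-GS-s rule, which favours coordinates already in use. We use that rule, together with the sign safeguard and step counting of Karimireddy et al.

### 2.2 Continuation

Decreasing a 1-norm penalty gradually is an established technique, also in combination with greedy steps (Zhao and Yu, 2007). Xiao and Zhang (2013) proved linear convergence of a proximal-gradient homotopy, and Zhao, Liu and Zhang (2018) did so for pathwise coordinate optimization. Both require the final penalty to exceed a statistical noise level. Ndiaye and Takeuchi (2021) let the penalty approach its target geometrically and bound the number of subproblems. Our stages follow the same pattern, but we count single-coordinate steps, for every $\lambda\ge0$.

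### 2.3 Optimization with sparse iterates

The product τκ governs restarted mirror descent for sparse recovery (Juditsky et al., 2023), whose steps are dense. The closest rate to ours is due to Garber (2025). Given $s\ge\tau$, his method solves constrained problems in $O(s\kappa\log(1/\varepsilon))$ iterations, each of which brings in an $s$-sparse vector. We obtain this count with 1-sparse updates and without knowing $s$.

The totally corrective greedy method selects $O(\tau\kappa)$ coordinates up to a logarithmic factor, and solves a restricted problem after each selection (Shalev-Shwartz et al., 2010; Zhang, 2011; Somani et al., 2018). Axiotis and Sviridenko (2020) remove the logarithm from the sparsity of the *output* by swapping coordinates in and out. Our $O(\tau\kappa)$ bound counts every coordinate ever used and requires no restricted solves.

Lin et al. (2026) study the linear dependence on κ as a barrier for sparse least squares. Garber (2026) proves lower bounds for methods that use sparse projection oracles.

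## 3 Problem statement

The problem is

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\tag{1}$$

under the following assumptions:

- $f$ is convex and differentiable, and $|\nabla_if(x+\alpha e_i)-\nabla_if(x)|\le L_i|\alpha|$ for all $x$, $\alpha$ and $i$. Put $L=\max_iL_i$.
- $g(x)=\sum_ig_i(x_i)$ is either $\lambda\|x\|_1$ with $\lambda\ge0$, or the indicator of the non-negative orthant. In the second case put $\lambda=0$.
- $F$ has a minimizer $x^*$ with support $S$, and $\tau=|S|$. We write $F^*=F(x^*)$ and assume $R:=F(0)-F^*>0$.

**Definition 1.** The *working set* $W_t$ consists of the coordinates selected in iterations $0,\dots,t-1$. The overall working set is $W=\bigcup_tW_t$.

**Definition 2.** A number $\mu>0$ is *admissible at time $t$* if

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\mu2\|x-y\|_2^2\tag{2}$$

for all $x,y$ supported in $W_t\cup S$. We then write $\kappa=L/\mu\ge1$.

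If $f$ is $\mu_2$-strongly convex, as Fang et al. assume, then $\mu_2$ is admissible at all times.

**Definition 3.** For $x\in\operatorname{dom}g$ and a weight $w\ge0$, let $\xi_i^w(x)$ be the element of least modulus in

$$\nabla_if(x)+\partial g_i(x_i)+w\,\partial|\cdot|(x_i).$$

The *score* is $Q_i^w(x)=|\xi_i^w(x)|$. The operation $\mathrm{step}(i,w)$ replaces $x_i$ by $x_i-\xi_i^w(x)/L_i$, unless this number and $x_i$ have a negative product, in which case it sets $x_i=0$. The step is *truncated* in that case and *full* otherwise.

For $w=0$ these are the usual GS-s score and the safeguarded proximal step. For the LASSO, the weight $w$ simply changes the threshold λ to $\lambda+w$.

> **Algorithm 1** Annealed Δ-GCD
>
> **Input:** $\Delta\in(0,1]$. Set $x^0=0$, $W_0=\emptyset$ and $\eta=\eta_0:=\max_iQ_i^0(0)$.
>
> **For** $t=0,1,\dots$, as long as $\max_iQ_i^0(x^t)>0$:
> 1. Put $\omega_i=1$ for $i\in W_t$, and $\omega_i=\sqrt\Delta$ otherwise.
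> 2. While $\max_i\omega_iQ_i^\eta(x^t)\le\eta/2$, halve η.
> 3. Select $i\in\arg\max_j\omega_jQ_j^\eta(x^t)$.
> 4. Obtain $x^{t+1}$ by $\mathrm{step}(i,\eta)$, and set $W_{t+1}=W_t\cup\{i\}$.

Up to ties, line 3 is the Δ-GS-s rule, and for $\Delta=1$ it is the GS-s rule. Ties may be broken arbitrarily. Line 2 reuses the current gradient, and it terminates because $|Q_i^\eta-Q_i^0|\le\eta$.

### 3.1 The benefit of a vanishing penalty

For unmodified GCD, Fang et al. (2020, Theorem Sketch 2) prove

$$F(x^t)-F^*\le\Big(1-\frac{\tilde\mu}{L}\Big)^{\lceil t/2\rceil}R,\qquad\tilde\mu\ge\max\Big\{\frac{\mu_2}{|W|},\ \mu_1\Big\}.\tag{3}$$

Annealing replaces $|W|$ by τ. The following sketch summarizes Theorem 2 and Corollary 4.

**Theorem Sketch 1.** *Let $f$ be strongly convex. With $\Delta=1$, Algorithm 1 satisfies*

$$F(x^t)-F^*\le2^{\,11-\hat\mu t/(20L)}R,\qquad\hat\mu=\max\Big\{\frac{\mu_2}{\tau},\ \mu_1\Big\}.$$

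*With $\Delta=1/\log_2(1/\varepsilon)$, it reaches the gap $\varepsilon R$ in $O(\tau\kappa\log(1/\varepsilon))$ iterations, having selected $O(\tau\kappa)$ distinct coordinates.*

## 4 Analysis

### 4.1 Motivation

A greedy step makes good progress when the 1-norm of the error $x-x^*$ is at most about $\sqrt\tau$ times its 2-norm. Plain GCD can lose this property by scattering small entries outside $S$. The penalty pushes those entries back, as in the cone inequality for the LASSO (Bickel et al., 2009). Here $x^*$ plays the part of a noiseless signal, so the argument works for arbitrarily small η.

New coordinates enter for two reasons. The first is the bias caused by the penalty, whose effect is damped by Δ. The second is that part of $S$ is still missing. Like Zhang (2011), we account for the entries of $x^*$ by their magnitudes. We show that each entry is responsible for $O(\kappa)$ new coordinates in total, over all values of η.

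### 4.2 Fast global convergence

**Theorem 2.** *Let $x^t$ be generated by Algorithm 1, and let μ be admissible at time $t$. Then*

$$F(x^t)-F^*\le2^{\,11/\Delta-t/(20\tau\kappa)}\,R.\tag{4}$$

*If $\Delta=1$, then $\tau\kappa$ may be replaced by $L/\nu$, where ν is any 1-norm strong convexity modulus of $f$ on the vectors supported in $W_t\cup S$.*

**The case Δ = 1.** For $t<d-\tau$, Theorem 4 of Fang et al. bounds the relative gap by

$$\prod_{i=1}^{\lceil t/2\rceil}\Big(1-\frac1{(\tau+i-1)\kappa}\Big).$$

This product falls to ε only after roughly $\tau\varepsilon^{-\kappa}$ iterations, whereas (4) needs $O(\tau\kappa\log(1/\varepsilon))$.

**The case Δ < 1.** Theorem 8 of Fang et al. has the rate constant $\Delta/(|W|\kappa)$. In (4), the rate constant involves neither Δ nor $W$. A small Δ costs only an additive $O(\tau\kappa/\Delta)$ iterations.

### 4.3 Small working sets

**Theorem 3 (Working set bound).** *Run Algorithm 1, and let μ be admissible at time $t\ge1$.*

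*(a) If $F(x^{t-1})-F^*>\varepsilon R$ with $\varepsilon\in(0,1)$, then $|W_t|\le\tau\kappa\,\big(110+10\Delta\log_2(1/\varepsilon)\big)$.*

*(b) If $\Delta\le1/(40\tau\kappa)$, then $|W_t|\le96\tau\kappa$.*

Unlike Theorem 5 of Fang et al., these bounds contain neither margins nor $d$. They also let us drop global strong convexity, which those authors listed as future work. Following their notation, let $\mu_2^{(n)}$ be the best constant in (2) over pairs whose supports together contain at most $n$ coordinates.

**Corollary 4.** *Suppose that $\mu=\mu_2^{(n)}>0$ for some $n\ge\min\{d,122\tau L/\mu\}$. Let $\varepsilon\in(0,1/2]$, and run Algorithm 1 with $\Delta=1/\log_2(1/\varepsilon)$. The first $t$ with $F(x^t)-F^*\le\varepsilon R$ satisfies*

$$t\le\lceil240\,\tau\kappa\log_2(1/\varepsilon)\rceil\qquad\text{and}\qquad|W_t|\le120\,\tau\kappa.$$

This hypothesis can hold for LASSO problems with fewer samples than features, where $\mu_2=0$.

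## 5 Improved annealing rule

Corollary 4 uses the target accuracy. If an upper bound $s\ge\tau$ is available instead, both guarantees can be kept along the whole infinite run. We exempt the $s$ largest entries from the penalty, which then vanishes at $x^*$. This is the trimmed 1-norm penalty (Gotoh et al., 2018). Lifting a regularizer from coordinates believed to be correct is also the idea behind the method of Axiotis and Sviridenko (2020).

> **Algorithm 2** GCD with trimmed annealing
>
> **Input:** an integer $s\ge1$. Set $x^0=0$, $W_0=\emptyset$ and $\gamma_0=\max_iQ_i^0(0)$.
>
> **For** $t=0,1,\dots$:
> 1. Let $T$ index the $s$ nonzero entries of $x^t$ of largest modulus, or all nonzero entries if there are fewer. Put $w_i=0$ on $T$ and $w_i=\gamma_t$ elsewhere.
> 2. If $\max_iQ_i^{w_i}(x^t)>\gamma_t/2$, the iteration is *global*: select $i$ of highest score in $[d]$. Otherwise it is *local*: select $i$ of highest score in $T$.
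> 3. Apply $\mathrm{step}(i,w_i)$ and update the working set. A local iteration with $T=\emptyset$ makes no move and counts as a full step of score zero.
> 4. After a full local step, set $\gamma_{t+1}^2=(1-1/N_t)\gamma_t^2$, where $N_t=|W_t|+2$. Otherwise set $\gamma_{t+1}=\gamma_t$.

**Theorem 5.** *Run Algorithm 2 with $s\ge\tau$, and let μ be admissible at time $t$. Then*

$$F(x^t)-F^*\le2\exp\Big(-\frac t{2200\,s\kappa}\Big)R\qquad\text{and}\qquad|W_t|\le540\,s\kappa.$$

*In particular, suppose $\mu=\mu_2^{(n)}>0$ with $n\ge\min\{d,542s\kappa\}$. Then the rate holds for all $t$, and $|W|\le540s\kappa$.*

The proof uses the optimality of $x^*$ only through the inequalities $F(x^j)\ge F(x^*)$ for $j\le t$. So $x^*$ may be replaced by any $s$-sparse $z$ with $F(z)<F(0)$, until an iterate does better than $z$. Algorithm 2 therefore competes with the best $s$-sparse vector even when the solution of (1) is dense.

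## 6 Lower bounds

### 6.1 Working sets and selection rules

A *first-order method* chooses each $x^t$, possibly at random, from the values and gradients of $f$ at its earlier points. It may know $g$, $L$, μ and τ. For such a method we put $W_t=\bigcup_{j\le t}\operatorname{supp}(x^j)$.

**Theorem 6.** *Let $\kappa=L/\mu\ge3$, $m=\lfloor\tau\kappa/72\rfloor\ge1$ and $d\ge2\tau m$. Fix either regularizer and any first-order method. There is a μ-strongly convex $f$, with smoothness constants $L_i=L$, for which the solution of (1) has τ nonzeros and the following hold with probability at least $1/2$.*

*(a) Every iterate with $|W_t|\le m$ has $F(x^t)-F^*\ge R/6$.*

*(b) If the method starts at $0$ and uses only the operations $\mathrm{step}(i,0)$, then for all $t$,*

$$F(x^t)-F^*\ge\frac1{54\kappa}\,2^{-576\,t/(\tau\kappa^2)}R.$$

By part (a), the working set in Corollary 4 is optimal up to a constant factor. So is the one in Theorem 5 when $s=O(\tau)$.

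Part (b) covers the generic GCD template of Fang et al. under every first-order selection rule, including GS-s and Δ-GS-s. For small ε, all of these need $\Omega(\tau\kappa^2\log(1/\varepsilon))$ iterations in the worst case. Hence $|W|$ in (3) cannot be replaced by τ unless the step itself is modified.

### 6.2 The rate

The next result shows that the rate constant in (4) has the right order, even for a method that knows $S$.

**Proposition 7.** *Let $\kappa\ge2$ and $1\le\tau\le d$. There is a μ-strongly convex instance, with $L_i=L$ and a τ-sparse solution, on which every sequence of operations $\mathrm{step}(i_t,w_t)$ with $w_t\ge0$, started at $0$, satisfies*

$$F(x^t)-F^*\ge2^{-4t/(\tau\kappa)}R.$$

## 7 Conclusions

With a vanishing 1-norm penalty, GCD converges as if the support were known, and its working set is as small as a first-order method can guarantee. Both statements hold up to absolute constants, which we have not optimized.

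The upper bounds concern the annealed methods, and we have not tested them numerically. We also make no optimality claim on gradient evaluations against methods that move many coordinates at once. It remains open whether Theorem 5 can be matched without an estimate of τ, and whether the working set bounds extend to all separable regularizers.

# Supplement

## A Preliminaries

An *admission* is an iteration that enlarges the working set. The first lemma is essentially due to Karimireddy et al. (2019).

**Lemma 8.** *The operation $\mathrm{step}(i,w)$ never increases $F(x)+w|x_i|$, and a full step decreases it by at least $Q_i^w(x)^2/(2L)$. In a run started at $0$, every admission is full, and at least $t/2$ of the first $t$ steps are full.*

*Proof.* Write $Q=Q_i^w(x)$. The step moves $x_i$ a distance $\delta\le Q/L_i$ against the sign of $\xi_i^w(x)$, without crossing zero. On this segment, $g_i+w|\cdot|$ is affine with slope $\xi_i^w(x)-\nabla_if(x)$. By smoothness, the change in $F(x)+w|x_i|$ is at most

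$$-Q\delta+L_i\delta^2/2\le-Q\delta/2.$$

A full step has $\delta=Q/L_i$, which gives the stated decrease.

An admission starts from $x_i=0$, so it is full. A truncated step shrinks the support by one, and a full step enlarges it by at most one. Truncated steps therefore cannot outnumber full steps. ∎

For $q\ge0$ define

$$E(q)=\sum_{i\in S}\Big(q|x_i^*|-\frac\mu2|x_i^*|^2\Big)_+.$$

**Lemma 9.** *The function $E$ is nondecreasing, and for every $q>0$,*

$$E(q)\le\frac{\tau q^2}{2\mu},\qquad\sum_{k\in\mathbb Z}\frac{E(2^kq)}{(2^kq)^2}\le\frac{3\tau}{2\mu},\qquad\int_0^\infty\frac{E(u)}{u^3}\,du=\frac\tau\mu.$$

*Proof.* Consider one summand, with $a=|x_i^*|$. It is nondecreasing in $q$, and maximizing it over $a$ gives the first bound.

Its contribution to the $k$th term of the series is $(y_k-y_k^2/2)_+/\mu$, where $y_k=\mu a/(2^kq)$. Let $y$ be the largest $y_k$ below 2. The contributions sum to $(2y-\tfrac23y^2)/\mu\le3/(2\mu)$.

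Its contribution to the integral is $\int_{\mu a/2}^\infty(au^{-2}-\tfrac12\mu a^2u^{-3})\,du=1/\mu$. ∎

## B Proof of Theorems 2 and 3

The case $t=0$ is trivial. Fix $t\ge1$ and consider only iterations $0,\dots,t-1$.

*Stage $k$* is the period during which $\eta=\eta_k:=2^{-k}\eta_0$. It may contain no iteration, and stage 0 contains none because $Q_i^w(0)=(Q_i^0(0)-w)_+$. Let $K$ be the stage of iteration $t-1$. For $1\le k\le K$ put

$$\gamma_k=\frac{\eta_k}{\sqrt\Delta},\qquad G_k(x)=F(x)-F^*+\eta_k\big(\|x\|_1-\|x^*\|_1\big).$$

**The start of a stage.** Let stage $k$ begin at $x=x^j$, and write $h=x-x^*$, $\eta=\eta_k$ and $\gamma=\gamma_k$. The halving test has just succeeded with weight $2\eta$. So there are $\zeta\in\partial F(x)$ and $v\in\partial\|\cdot\|_1(x)$ such that $r=\zeta+2\eta v$ satisfies $|r_i|\le\eta$ on $W_j$ and $|r_i|\le\gamma$ elsewhere. Since $r-\eta v\in\partial G_k(x)$ and $G_k(x^*)=0$, inequality (2) gives

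$$G_k(x)\le\sum_i\Big[(r_i-\eta v_i)h_i-\frac\mu2h_i^2\Big].$$

We bound the summands in three cases.

- If $i\notin S$, then $h_i=x_i$, which is nonzero only when $i\in W_j$. Hence $(r_i-\eta v_i)h_i=r_ix_i-\eta|x_i|\le0$.
- If $i\in S\cap W_j$, the summand is at most $2\eta|h_i|-\mu h_i^2/2\le2\eta^2/\mu$.
- If $i\in S\setminus W_j$, then $h_i=-x_i^*$, and the summand is at most $2\gamma|x_i^*|-\mu|x_i^*|^2/2$.

By Lemma 8, $G_k$ does not increase during the stage. Thus every iterate $x$ of stage $k$, including the last point it produces, satisfies

$$G_k(x)\le\frac{2\tau\eta_k^2}{\mu}+E(2\gamma_k).\tag{5}$$

**The true gap.** For such an iterate put $e=F(x)-F^*$ and $h=x-x^*$. Optimality of $x^*$ and (2) give $e\ge\mu\|h\|_2^2/2$. Therefore

$$\|x^*\|_1-\|x\|_1\le\|h_S\|_1\le\sqrt{2\tau e/\mu}.$$

By the arithmetic-geometric mean inequality,

$$G_k(x)\ge e-\eta_k\sqrt{2\tau e/\mu}\ge\max\Big\{-\frac{\tau\eta_k^2}{2\mu},\ \frac e2-\frac{\tau\eta_k^2}\mu\Big\}.\tag{6}$$

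Lemma 9 gives $E(2\gamma_k)\le2\tau\gamma_k^2/\mu$. Combining this with (5) and (6) yields

$$F(x)-F^*\le\frac{10\,\tau\eta_k^2}{\mu\Delta}.\tag{7}$$

**Counting within a stage.** By (5) and (6), the total decrease of $G_k$ in stage $k$ is at most $5\tau\eta_k^2/(2\mu)+E(2\gamma_k)$. Every selected coordinate has score above $\eta_k/2$, and every admitted coordinate has score above $\gamma_k/2$. Let $n_k$ and $m_k$ be the numbers of full steps and admissions in the stage. Lemma 8 gives

$$n_k\le20\tau\kappa+\frac{b_k}\Delta,\qquad m_k\le20\tau\kappa\Delta+b_k,\qquad\text{where }b_k:=\frac{8L\,E(2\gamma_k)}{\gamma_k^2}.\tag{8}$$

The series bound in Lemma 9 gives $\sum_kb_k\le48\tau\kappa$.

**The early stages.** Let $k_0$ be the least $k\ge1$ with $\tau\eta_k^2\le\mu R$. The quantity $F(x)+\eta\|x\|_1$, with the current η, starts at $F(0)$, never increases, and stays at least $F^*$. In particular, every iterate has gap at most $R$. A full step in a stage $k<k_0$ lowers this quantity by more than $\eta_k^2/(8L)>R/(8\tau\kappa)$. These stages therefore contain at most $8\tau\kappa$ full steps in total.

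**Summing over stages.** Put $J=(K-k_0+1)_+$. By Lemma 8 and (8),

$$t\le\tau\kappa\Big(16+40J+\frac{96}\Delta\Big),\qquad|W_t|\le\tau\kappa\,(56+20\Delta J).\tag{9}$$

Moreover, both $x=x^{t-1}$ and $x=x^t$ satisfy

$$F(x)-F^*\le\frac{40}\Delta\,4^{-J}R.\tag{10}$$

This follows from (7) when $J\ge1$, and from $F(x)-F^*\le R$ when $J=0$.

**Theorem 2.** By (9), $2J\ge t/(20\tau\kappa)-0.8-4.8/\Delta$. Insert this in (10) and use $\log_2(40/\Delta)+0.8\le6.2/\Delta$, which holds on $(0,1]$. The result is (4).

Now let $\Delta=1$ and use the 1-norm modulus ν. At the start of a stage, $|r_i|\le\eta$ for every $i$, so

$$G_k(x)\le2\eta\|h_S\|_1-\frac\nu2\|h\|_1^2\le\frac{2\eta^2}\nu.$$

At every iterate we also have $\|h_S\|_1\le\sqrt{2e/\nu}$. Hence (5) to (10) hold with $1/\nu$ in place of $\tau/\mu$ and with $E$ replaced by zero. This proves the second claim.

**Theorem 3(a).** The hypothesis and (10) give $2J<\log_2(40/\Delta)+\log_2(1/\varepsilon)$. Insert this in (9) and use $\Delta\log_2(40/\Delta)\le\log_240<5.4$.

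**Theorem 3(b).** Here (8) gives $m_k\le\frac12+b_k$. Since $m_k$ is an integer, $m_k\le2b_k$. Summing over $k$ gives $|W_t|\le96\tau\kappa$. ∎

## C Proof of Corollary 4

Suppose that $x^0,\dots,x^{t-1}$ all have gap above $\varepsilon R$, and that $|W_{t-1}|\le120\tau\kappa$. Then

$$|W_t\cup S|\le\min\{d,\ 120\tau\kappa+1+\tau\}\le n,$$

so μ is admissible at time $t$. Theorem 3(a) now gives $|W_t|\le120\tau\kappa$. By induction, both conclusions hold up to and including the first time the gap is at most $\varepsilon R$. By (4), that time is at most $\lceil240\tau\kappa\log_2(1/\varepsilon)\rceil$. ∎

## D Proof of Theorem 5

We again consider only iterations $j<t$. Define

$$\sigma(x)=\min_{|I|\le s}\|x_{I^c}\|_1,\qquad\Phi_j=F(x^j)-F^*+\gamma_j\sigma(x^j)\ge0.$$

The set $T$ in Algorithm 2 attains the minimum that defines $\sigma(x^j)$. By Lemma 8, $\Phi_j$ is nonincreasing from $\Phi_0=R$, and a full step of score $Q$ lowers it by at least $Q^2/(2L)$.

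**Local iterations.** Let iteration $j$ be local, and write $x=x^j$, $\gamma=\gamma_j$ and $h=x-x^*$. Let $q\le\gamma/2$ be the selected score.

We first claim that

$$\|x^*_{T^c}\|_2^2\le2\|h\|_2^2.\tag{11}$$

If $|T|<s$, then $x$ vanishes off $T$ and the claim is clear. Otherwise $|T\setminus S|\ge|S\setminus T|$, so we can pair each $i\in S\setminus T$ with its own $i'\in T\setminus S$. Then $|x_i|\le|x_{i'}|=|h_{i'}|$, and so $|x_i^*|^2\le2h_i^2+2h_{i'}^2$. Summing proves (11).

Let $\zeta\in\partial F(x)$ be the subgradient that attains the scores. On $T$ we have $|\zeta_i|\le q$. Off $T$ we have $|\zeta_i+\gamma v_i|\le\gamma/2$ for some $v_i\in\partial|\cdot|(x_i)$. This implies $\zeta_ix_i\le-\gamma|x_i|/2$ and $|\zeta_i|\le3\gamma/2$. By (2),

$$F(x)-F^*+\frac\gamma2\sigma(x)\le q\sqrt s\,\|h\|_2+\frac{3\gamma}2\|x_{T^c}^*\|_1-\frac\mu2\|h\|_2^2.$$

Split the last term into two equal parts. Use the first in $q\sqrt s\|h\|_2-\mu\|h\|_2^2/4\le sq^2/\mu$, and apply (11) to the second. The left side is at least $\Phi_j/2$, so

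$$\Phi_j\le\frac{2sq^2}\mu+\frac12E(6\gamma_j)\le\frac{19s}{2\mu}\gamma_j^2.\tag{12}$$

Put $A=19s/\mu$. Iteration 0 is local. Also, $\gamma_j^2$ changes only at local iterations, and then by a factor of at least $1/2$. Hence

$$\rho_j:=\Phi_j/\gamma_j^2\le A\qquad\text{for all }j\le t.\tag{13}$$

**The working set.** If $N_j<4s\kappa$ for all $j\le t$, the bound is immediate. Otherwise let $j_1$ be the first index with $N_{j_1}\ge4s\kappa$, so that $|W_{j_1}|\le4s\kappa$.

At a full local iteration $j\ge j_1$, inequality (12) gives

$$\Phi_j-\Phi_{j+1}\ge\frac{q^2}{2L}\ge\frac{\big(\Phi_j-\frac12E(6\gamma_j)\big)_+}{4s\kappa}\ge\frac{\Phi_j-\frac12E(6\gamma_j)}{N_j}.$$

Rearrange and divide by $\gamma_{j+1}^2=(1-1/N_j)\gamma_j^2$ to obtain

$$\rho_{j+1}-\rho_j\le\tfrac12E(6\gamma_j)\big(\gamma_{j+1}^{-2}-\gamma_j^{-2}\big)\le\int_{\gamma_{j+1}}^{\gamma_j}\frac{E(\sqrt{48}\,u)}{u^3}\,du.$$

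The last step uses $N_j\ge4$, which gives $\gamma_j^2\le\frac43\gamma_{j+1}^2$.

No other kind of iteration increases ρ. By Lemma 9, the total increase of ρ from time $j_1$ on is at most $48s/\mu$. Every admission is a full global step, so it lowers ρ by more than $1/(8L)$. Since $\rho_{j_1}\le A$ and $\rho_t\ge0$,

$$|W_t|\le4s\kappa+8L\,(19+48)\frac s\mu=540s\kappa.$$

**Early iterations.** Call iteration $j$ *early* if $A\gamma_j^2>R$. The early iterations form an initial segment of the run. Each full global one lowers Φ by more than $R/(8LA)$, so there are at most $152s\kappa$ of them.

From $Q_i^w(0)=(Q_i^0(0)-w)_+$ one checks that iterations 0 and 1 are local and that iteration 2 is an admission. Every admission before time $j$ lowered Φ by at least $\gamma_j^2/(8L)$. Thus, for $j\ge3$,

$$N_j\le3|W_j|\le24LR/\gamma_j^2.$$

A full local iteration $j\ge3$ therefore raises $\gamma^{-2}$ by at least $1/(N_j\gamma_j^2)\ge1/(24LR)$. At most $24LA+1$ such iterations are early. Altogether, at most $608s\kappa+3\le611s\kappa$ full steps are early.

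**The rate.** If $t\le1222s\kappa$, the claimed bound exceeds $R$ and follows from $\Phi_t\le R$. Otherwise put $V_j=\Phi_j+A\gamma_j^2$. This sequence is nonincreasing, and (13) gives $2\Phi_j\le V_j\le2A\gamma_j^2$. In particular, $V_j\le2R$ at the first iteration that is not early. Moreover:

- a full global step lowers $V_j$ by at least $\gamma_j^2/(8L)\ge V_j/(304s\kappa)$;
- a full local step lowers $V_j$ by at least $A\gamma_j^2/N_j\ge V_j/(1084s\kappa)$.

At least $t/2-611s\kappa$ full steps are not early. Hence

$$F(x^t)-F^*\le\frac{V_t}2\le R\exp\Big(-\frac{t/2-611s\kappa}{1084s\kappa}\Big)\le2R\exp\Big(-\frac t{2200s\kappa}\Big).$$

The statement about $\mu_2^{(n)}$ follows by induction on $t$ as in Section C, because $540s\kappa+1+\tau\le542s\kappa$. ∎

## E Proof of Theorem 6

The construction uses two familiar devices. One is that sparse vectors cannot make a symmetric quadratic small (see Jaggi, 2011). The other is to smooth a maximum by infimal convolution (Guzmán and Nemirovski, 2015).

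**The instances.** Put $\beta=(L-\mu)/2\ge\mu$. For $S\subset[d]$ with $|S|=\tau$, define on $\mathbb R^d\times\mathbb R$

$$\phi_1(y,r)=\frac\beta2\|y_{S^c}\|_2^2-4\mu r,\qquad\phi_2(y,r)=-\mu\sum_{i\in S}y_i-2\mu\tau.$$

Let $M_S$ be the Moreau envelope of their maximum:

$$M_S(z)=\min_{z'}\Big\{\max\{\phi_1(z'),\phi_2(z')\}+\frac\beta2\|z-z'\|_2^2\Big\}.$$

It is standard that $M_S$ is convex and has the β-Lipschitz gradient $\beta(z-z')$, where $z'$ is the minimizer, called the proximal point. If $\phi_j$ attains the maximum at the proximal point of $\phi_j$ alone, then that point is also the proximal point of the maximum. Set

$$f_S(x)=\frac\mu2\|x\|_2^2+M_S(x,\mathbf 1^Tx)-\lambda\mathbf 1^Tx.$$

This function is μ-strongly convex. Since $\|(e_i,1)\|_2^2=2$, it is coordinate-wise smooth with constant $\mu+2\beta=L$.

**Sparse points that miss $S$ reveal nothing.** Suppose that $x_S=0$ and that $x$ has at most $m$ nonzeros. The proximal point of $\phi_1$ at $(x,\mathbf 1^Tx)$ is $(x/2,\ \mathbf 1^Tx+4\mu/\beta)$. At that point,

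$$\phi_1=\frac\beta8\|x\|_2^2-4\mu\mathbf 1^Tx-\frac{16\mu^2}\beta\ \ge\ -\frac{16\mu^2(2m+1)}\beta\ \ge\ -2\mu\tau=\phi_2.$$

The second inequality holds because $2m+1\le\tau\kappa/24\le\tau\beta/(8\mu)$. Consequently, $f_S$ has the same value and gradient at $x$ as

$$f_0(x)=\Big(\frac\mu2+\frac\beta4\Big)\|x\|_2^2-(4\mu+\lambda)\mathbf 1^Tx-\frac{8\mu^2}\beta,$$

which does not depend on $S$.

**The solution.** The proximal point of $\phi_2$ at $(\mathbf 1_S,\tau)$ is $\big((1+\mu/\beta)\mathbf 1_S,\ \tau\big)$. At that point,

$$\phi_2=-3\mu\tau-\mu^2\tau/\beta\ge-4\mu\tau=\phi_1.$$

Hence $\nabla f_S(\mathbf 1_S)=-\lambda\mathbf 1$, and $x^*=\mathbf 1_S$ for either regularizer. Furthermore, $F^*=-\frac52\mu\tau-\mu^2\tau/(2\beta)\ge-3\mu\tau$ and $F(0)<0$. So $R\le3\mu\tau$.

**Part (a).** Fix the random seed and run the method on $f_0$. Let $U$ be the largest set $W_t$ of size at most $m$, or the empty set if there is none. If $S\cap U=\emptyset$, then by induction the run on $f_S$ agrees with this run, up to and including the first iterate with $|W_t|>m$.

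A uniformly random $S$ meets $U$ with probability at most $m\tau/d\le1/2$. Averaging over seeds gives a fixed $S$ that misses $U$ with probability at least $1/2$. On that event, every iterate with $|W_t|\le m$ vanishes on $S$. By strong convexity, its gap is at least $\mu\tau/2\ge R/6$.

**Part (b).** We work on the same event. By part (a) we may assume $|W_t|>m$, so that $|U|=m$. Each $i\in U$ was first selected at a point where $\nabla f_S=\nabla f_0$, and that step set $x_i=4\mu/L=4/\kappa$.

Now take any $x\in\operatorname{dom}g$ and any $i\notin S$ with $x_i>0$. Let $(y,r)$ be the proximal point at $(x,\mathbf 1^Tx)$. Its optimality condition reads

$$\nabla M_S(x,\mathbf 1^Tx)=p\nabla\phi_1(y,r)+(1-p)\nabla\phi_2(y,r)$$

for some $p\in[0,1]$. The $i$th component gives $y_i=x_i/(1+p)$, and the last component equals $-4\mu p$. With $c=4\mu/\beta\ge4/\kappa$, we get

$$\xi_i^0(x)=\mu x_i+p\Big(\frac{\beta x_i}{1+p}-4\mu\Big)\le\mu x_i+\beta(x_i-c)_+.$$

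Since $\beta/L\le1-1/\kappa$, the operation $\mathrm{step}(i,0)$ produces a value of at least $(1-1/\kappa)\min\{x_i,c\}$.

Thus, if $i\in U$ has been selected $n_i$ times, then $x_i^t\ge(4/\kappa)(1-1/\kappa)^{n_i}$. As $\sum_in_i\le t$, strong convexity and Jensen's inequality give

$$F(x^t)-F^*\ge\frac\mu2\sum_{i\in U}(x_i^t)^2\ge\frac{8\mu m}{\kappa^2}\Big(1-\frac1\kappa\Big)^{2t/m}.$$

The claim follows from $m\ge\tau\kappa/144$, $R\le3\mu\tau$ and $(1-1/\kappa)^\kappa\ge1/4$. ∎

## F Proof of Proposition 7

Choose any $S$ of size τ, and let

$$f(x)=\frac\mu2\|x-\mathbf 1_S\|_2^2+\frac{L-\mu}2\sum_i(x_i-2)_+^2-\lambda\mathbf 1^Tx.$$

Then $L_i=L$, $x^*=\mathbf 1_S$, $F^*=0$ and $R=\mu\tau/2$.

For $i\in S$, $x_i\in[0,1]$ and $w\ge0$, we have $\xi_i^w(x)\ge-\mu(1-x_i)$. We also have $\xi_i^w(x)\le0$ when $x_i=0$. A step therefore keeps $x_i$ in $[0,1]$, and it leaves $1-x_i$ at no less than $1-1/\kappa$ times its previous value.

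If coordinate $i$ has been selected $n_i$ times, Jensen's inequality gives

$$F(x^t)-F^*\ge\frac\mu2\sum_{i\in S}\Big(1-\frac1\kappa\Big)^{2n_i}\ge\Big(1-\frac1\kappa\Big)^{2t/\tau}R\ge2^{-4t/(\tau\kappa)}R.\qquad∎$$
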